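# On the Convergence of Losses in a Repeated Statistical Decision Problem when Nature Sees the Past

Claude

*Autonomous unpublished manuscript*

We consider decision problems with a bounded loss, a countable parameter space, and observations whose law does not depend on the decision. If the Bayes envelope is attainable uniformly over fixed parameter sequences, it is also attainable, almost surely and uniformly, when Nature sees the past decisions. A rate $n^{-\gamma}$, $0<\gamma<1/2$, then yields the rate $(\log\log n/\log n)^{\gamma}$, and in general nothing faster than $(\log n)^{-\gamma}$. If Nature also sees the past observations, convergence can fail altogether. The same failure occurs in a noiseless bandit problem with countably many arms, where Nature sees only the past decisions.

## INTRODUCTION

In the non-Bayesian repetition of a decision problem, the statistician wants his average loss over $n$ steps to be not much larger than $\varrho(\bar a_n)$, the Bayes risk against the empirical distribution of the parameter values. For finite problems, Hannan [7] and Van Ryzin [20] achieved this in expectation. Jílovec [11] achieved it almost surely and uniformly in all parameter sequences, using only unbiased estimates of the past parameters.

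The sequences in [11] are arbitrary, but they are fixed before play begins. Parameters that are really arbitrary may also respond to what has happened. We ask whether a guarantee for all fixed sequences implies a guarantee against such a Nature. In present terminology, we compare oblivious with adaptive adversaries. The envelope is always evaluated at the parameters that actually occurred.

When the past parameters are disclosed exactly, the two settings are equivalent [3, Lemma 4.1]. With incomplete information, adaptive adversaries have been handled in particular models, for example in [1] and [13]. The closest general result is due to Foster, Rakhlin, Sekhari and Sridharan [6]. They obtain upper bounds against adaptive adversaries, and lower bounds from static mixtures, in terms of one complexity measure. Their decision space is finite, and the logarithm of its size enters the upper bound. Hanneke and Wang [8] characterize learnability for noisy bandits. Separations are known for other objectives: simultaneous static and dynamic regret [17], and realizable learning with sets of correct labels [19]. I know of no earlier general transfer theorem free of the size of the problem. Nor do I know an earlier problem in which the Bayes envelope is attainable against one type of Nature and not against the other.

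Let $r_0(n)$, $r_1(n)$, $r_2(n)$ be the minimax expected excess loss per step when Nature sees, respectively, nothing, the past decisions, or the past decisions and observations. Suppose that the loss lies in $[0,1]$, the parameter space is countable, and the law of an observation depends only on the parameter. We prove that

$$r_1(n)\le 4r_0(m)+\frac2m\qquad\text{for } n\ge(2m)^{3m+3}.$$

No finiteness, compactness or estimability of losses is needed. The exponential delay is unavoidable: for each $0<\gamma<1/2$ there is a problem with

$$r_0(n)=O(n^{-\gamma}),\qquad r_1(n)\ge\tfrac13(\log_2n)^{-\gamma}.$$

For $r_2$ no transfer is possible, since there is a problem with

$$r_0(n)=O\big(\sqrt{\log n/n}\big),\qquad r_2(n)\to1.$$

Both examples have bounded unbiased estimates of the loss of every decision. The second also gives a bandit problem with regret $O(\sqrt{n\log n})$ against oblivious adversaries and linear regret against adaptive ones.

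Several ideas come from elsewhere. Averaging over time scales is used in selective prediction [4], [18], and descent through nested intervals is the classical argument against learning thresholds (cf. [14]). That data lose their value once an opponent sees them used is the theme of [9] and [12]. The recursion in Lemma 5 was suggested by the finite structures without short cycles in [10] and [15], although no result of those papers is needed.

## PREREQUISITES

A *decision problem* consists of a countable set $A$, measurable spaces $D$ and $Y$, a measurable loss $w:A\times D\to[0,1]$, and probability measures $\nu_a$, $a\in A$, on $Y$. At step $t$, Nature chooses $a_t\in A$ and the statistician simultaneously chooses $d_t\in D$. He then receives an observation $y_t$, whose conditional law given everything before it is $\nu_{a_t}$.

A *procedure* chooses $d_t$ from $y_1,\dots,y_{t-1}$ and private randomization. Nature's strategies are of three types.

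- Type 0 (*fixed*): the sequence $a_1,a_2,\dots$ is given in advance.
- Type 1 (*reacting*): $a_t$ is a measurable function of $d_1,\dots,d_{t-1}$ and Nature's private randomization.
- Type 2 (*observing*): $a_t$ may also depend on $y_1,\dots,y_{t-1}$.

An element of $D$ may itself be a decision function, with $w$ its risk and $y_t$ an estimate of $a_t$, as in [11, Theorem 3]. A reacting Nature then sees the decision functions used.

For distributions $\mu$ on $A$ and $p$ on $D$, write $w(\mu,p)$ for the mean loss and $\nu_\mu=\sum_a\mu(a)\nu_a$. We call $p$ a *mixed decision*. The Bayes envelope

$$\varrho(\mu)=\inf_{d\in D}w(\mu,d)$$

is concave and 1-Lipschitz in total variation. With $\bar a_n$ the empirical distribution of $a_1,\dots,a_n$, put

$$S_n=\sum_{t=1}^nw(a_t,d_t)-n\varrho(\bar a_n),\qquad r_i(n)=\inf\sup\frac{\mathsf ES_n}{n}.$$

The infimum is over procedures and the supremum over strategies of type $i$. Clearly $0\le r_0\le r_1\le r_2\le1$. If the steps are divided into groups, then by concavity the excess $S_n$ is at most the sum of the excesses of the groups.

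A problem has *bounded unbiased loss estimates* if $w(a,d)=\int h(d,y)\,d\nu_a(y)$ for some bounded measurable $h$. The letter $C$ without indices denotes absolute constants.

For a positive integer $m$, let $\mathscr C_m$ be the set of all $x\in[0,1]^A$ such that

$$\frac1m\sum_{j=1}^mx(a_j)\ge\varrho(\bar a_m)\qquad\text{for all }(a_1,\dots,a_m)\in A^m.\tag{1}$$

It contains $w(\cdot,p)$ for every mixed decision $p$.

**Lemma 1.** *Let $\varepsilon>r_0(m)$.*

(i) *There are mixed decisions $p_j(\mu_1,\dots,\mu_{j-1})$, $1\le j\le m$, measurable in their arguments, such that for all distributions $\mu_1,\dots,\mu_m$ on $A$,*

$$\frac1m\sum_{j=1}^m w\big(\mu_j,p_j(\mu_1,\dots,\mu_{j-1})\big)\le\varrho\Big(\frac1m\sum_{j=1}^m\mu_j\Big)+\varepsilon .$$

(ii) *There is a Markov kernel $G$ from $Y^m$ to $D$ such that $\int w(\mu,G(z))\,d\nu_\mu^m(z)\le\varrho(\mu)+\varepsilon$ for all $\mu$.*

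(iii) *There is a measurable, countably valued map $x\mapsto p[x]$ from $\mathscr C_m$ to mixed decisions such that $w(a,p[x])\le x(a)+\varepsilon$ for all $a$.*

Proof. Take a procedure with $\mathsf ES_m\le m\varepsilon$ on every fixed sequence. Let $p_j$ be the law of its $j$-th decision when the parameters are drawn independently from $\mu_1,\mu_2,\dots$. Averaging the guarantee and using the concavity of $\varrho$ gives (i).

Let $G(z)$ be the law of its decision at a uniformly chosen step when it is fed the observations $z$. This is the usual online-to-batch conversion [2]. Then (ii) is (i) with all $\mu_j=\mu$.

For (iii), enumerate the countably many mixed decisions $p_j(a_1,\dots,a_{j-1})$, and let $p[x]$ be the first with the required property. If there were none, we could choose $a_1,\dots,a_m$ successively so that $w(a_j,p_j(a_1,\dots,a_{j-1}))>x(a_j)+\varepsilon$. Together with (1), this contradicts (i). For each candidate the required property defines a closed set of $x$, so the map is measurable. ∎

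The next lemma is the standard bound for exponential weights [3], in the form needed for the examples.

**Lemma 2.** *Let $h:D\times Y\to[-2,2]$ be measurable and $g(a,d)=\int h(d,y)\,d\nu_a(y)$. Consider finitely many procedures $e$, called experts, with decisions $d_t^e$ and weights $\pi_e>0$, $\sum_e\pi_e\le1$. For every $n$ and $\Lambda>0$ there is a procedure with the following property.*

*Let the parameter sequence be fixed. Let $e^*$ be a random expert with $\mathsf E\log(1/\pi_{e^*})\le\Lambda$, such that each $d_t^{e^*}$ is determined by $y_1,\dots,y_{t-1}$ and the experts' randomization. Then*

$$\mathsf E\sum_{t=1}^ng(a_t,d_t)\ge\mathsf E\sum_{t=1}^ng(a_t,d_t^{e^*})-3\sqrt{\Lambda n}.$$

Proof. Put $\eta=\sqrt{\Lambda/n}$. At step $t$ follow $e$ with probability $q_t(e)$ proportional to $\pi_e\exp\big(\eta\sum_{l<t}h(d_l^e,y_l)\big)$. By Hoeffding's lemma, the logarithm of the normalizing sum increases at step $t$ by at most $\eta\sum_eq_t(e)h(d_t^e,y_t)+2\eta^2$. Hence, for every realization,

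$$\sum_t\sum_eq_t(e)h(d_t^e,y_t)\ge\sum_th(d_t^{e^*},y_t)-\eta^{-1}\log(1/\pi_{e^*})-2\eta n .$$

Take expectations. ∎

## SOME AUXILIARY RESULTS

Following Parzen [16], we say that $Z_n\to0$ *a.s. uniformly* over a class of strategies if, for each $\delta>0$, $P(\sup_{k\ge n}|Z_k|\ge\delta)\to0$ uniformly over that class. The first result reduces almost sure statements to bounds on $r_i$.

**Theorem 1.** *For each $i\in\{0,1,2\}$ there is a procedure such that, uniformly over strategies of type $i$,*

$$\lim_{n_0\to\infty}P\Big(\frac{S_n}{n}>\sup_{j\ge n^{1/4}}r_i(j)+5n^{-1/5}\ \text{ for some }n\ge n_0\Big)=0 .$$

Proof. Divide time into periods of lengths $1,2,3,\dots$. In period $j$ start afresh a procedure with expected excess at most $jr_i(j)+1$. Let $X_j$ be the excess of that period. Given the earlier periods, Nature's continuation is again of type $i$. So the conditional mean of $X_j$ is at most $jr_i(j)+1$, and $|X_j|\le j$.

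Suppose $J\le\sqrt{2n}$ periods are complete at time $n$. Then $S_n\le\sum_{j\le J}X_j+J$, and the conditional means sum to at most

$$n\sup_{j\ge n^{1/4}}r_i(j)+\sqrt n+J .$$

Since $\sum_{j\le J}j^2\le\sqrt2\,n^{3/2}$, the Azuma–Hoeffding inequality shows that the centered sum exceeds $n^{4/5}$ with probability at most $\exp(-n^{1/10}/3)$. These bounds are summable in $n$. ∎

We next introduce an auxiliary game. Fix $m$, $\varepsilon>r_0(m)$ and a positive integer $b$. Put $M=(2m)^m$ and $n=Mb$.

For $j=0,\dots,m$, cut $\{1,\dots,n\}$ into $(2m)^j$ equal *intervals of level $j$*. An interval of level $j<m$ has $2m$ children of level $j+1$. The intervals of level $m$ are called *blocks* and are numbered $\ell=1,\dots,M$.

Let $I^-$ be the interval of the same length immediately preceding $I$, and let $\bar a(I)$ be the empirical distribution of the parameters in $I$. For $t\le0$ we set $a_t$ equal to a fixed element of $A$. If $I_1\supset\dots\supset I_m$ are the intervals of levels $1,\dots,m$ containing block $\ell$, put

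$$\lambda_\ell=\frac1m\sum_{j=1}^m\bar a(I_j^-).$$

This distribution depends only on parameters preceding block $\ell$.

In the *auxiliary game*, a sample $z_\ell\in Y^m$ with conditional law $\nu_{\lambda_\ell}^m$ is drawn before block $\ell$ and shown to both players. There are no other observations. Nature chooses the parameters of block $\ell$ from $z_1,\dots,z_\ell$ and her private randomization.

A *plan* is a family of measurable maps $x_\ell:Y^{m\ell}\to\mathscr C_m$. Its cost against a strategy $\sigma$ of Nature is

$$F(x,\sigma)=\mathsf E\Big[\frac1n\sum_{\ell=1}^M\ \sum_{t\in\text{block }\ell}x_\ell(z_1,\dots,z_\ell)(a_t)-\varrho(\bar a_n)\Big].$$

The joint law of the samples and parameters depends on $\sigma$ but not on the plan.

The next lemma uses Lemma 1(i) twice, first across the levels and then in time.

**Lemma 3.** *For every $\sigma$ there is a plan $x$ with $F(x,\sigma)\le3\varepsilon+1/m$.*

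Proof. For an interval $I$ of positive level, let $\mathscr F_I$ be generated by the samples up to and including that of the last block of $I$. Put

$$\mu_I=\mathsf E\big(\bar a(I^-)\mid\mathscr F_I\big).$$

Every $\mathscr F_I$-measurable mixed decision $q$ satisfies

$$\mathsf Ew(\mu_I,q)=\mathsf Ew(\bar a(I^-),q).\tag{2}$$

For $I$ of level less than $m$, let $\hat\mu_I$ be the average of $\mu_J$ over the children $J$ of $I$.

Choose a block $\ell$ uniformly and independently of the game. Let $I_0\supset\dots\supset I_m$ be the intervals containing it. Expectations below include this choice.

*Step 1.* For each value of $\ell$, the mixed decision $G(z_\ell)$ is $\mathscr F_{I_j}$-measurable for every $j\ge1$. By (2) and Lemma 1(ii),

$$\mathsf E\varrho\Big(\frac1m\sum_{j=1}^m\mu_{I_j}\Big)\le\mathsf Ew\Big(\frac1m\sum_{j=1}^m\mu_{I_j},G(z_\ell)\Big)=\mathsf Ew(\lambda_\ell,G(z_\ell))\le\mathsf E\varrho(\lambda_\ell)+\varepsilon .$$

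The average of $\bar a(I_j^-)$ over $\ell$ is the empirical distribution of the whole period shifted back by one interval of level $j$. It is therefore within $1/(2m)$ of $\bar a_n$ in total variation. Concavity gives

$$\mathsf E\varrho\Big(\frac1m\sum_{j=1}^m\mu_{I_j}\Big)\le\mathsf E\varrho(\bar a_n)+\varepsilon+\frac1{2m}.\tag{3}$$

*Step 2.* Fix the outcome of the game and apply Lemma 1(i) to the sequence $\mu_{I_1},\dots,\mu_{I_m}$. Its $j$-th mixed decision is determined by $I_{j-1}$, while $I_j$ is a uniformly chosen child of $I_{j-1}$. Given $I_{j-1}$, the mean loss of that decision against $\mu_{I_j}$ is thus at least $\varrho(\hat\mu_{I_{j-1}})$. With (3), this yields

$$\frac1m\sum_{j=1}^m\mathsf E\varrho(\hat\mu_{I_{j-1}})\le\mathsf E\varrho(\bar a_n)+2\varepsilon+\frac1{2m}.$$

Hence there is a nonrandom level $j$ with

$$\mathsf E\varrho(\hat\mu_{I_{j-1}})\le\mathsf E\varrho(\bar a_n)+2\varepsilon+\frac1{2m}.\tag{4}$$

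*Step 3.* Let $I$ have level $j-1$, with children $J_1,\dots,J_{2m}$ in temporal order. Apply Lemma 1(i) separately to $\mu_{J_1},\mu_{J_3},\dots$ and to $\mu_{J_2},\mu_{J_4},\dots$. By concavity, the resulting mixed decisions $q_{J_i}$ satisfy

$$\frac1{2m}\sum_{i=1}^{2m}w(\mu_{J_i},q_{J_i})\le\varrho(\hat\mu_I)+\varepsilon.\tag{5}$$

The decision $q_{J_i}$ depends only on $\mu_{J_{i-2}},\mu_{J_{i-4}},\dots$. These are known before $J_i^-$ begins.

We may therefore define a plan by using $w(\cdot,q_J)$ on all blocks of $J^-$, for every interval $J$ of level $j$ except the first. On the last interval of level $j$ we use the constant function 1. That interval contributes at most $1/(2m)$ to the cost. By (2), (5) and (4), the cost of the plan is at most $3\varepsilon+1/m$. ∎

**Lemma 4.** *There is one plan $x$ with $F(x,\sigma)\le3\varepsilon+1/m$ for all $\sigma$.*

Proof. Since $A$ is countable, some probability measure $\nu$ dominates all $\nu_a$. Under every $\sigma$, the law of $(z_1,\dots,z_\ell)$ is absolutely continuous with respect to $\nu^{m\ell}$.

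Regard $x_\ell$ as an element of $L^\infty(A\times Y^{m\ell})$, for counting measure times $\nu^{m\ell}$, with the weak* topology. The conditions $0\le x_\ell\le1$ and (1) are countably many linear inequalities required almost everywhere, and each defines a weak* closed set. So the plans, up to null sets, form a compact convex set.

Each $F(\cdot,\sigma)$ is affine and weak* continuous, because the law of $(a_t,z_1,\dots,z_\ell)$ has an integrable density. These functions form a convex family, because Nature can randomize between strategies.

For a convex family of continuous affine functions on a compact convex set, the minimum of the supremum equals the supremum of the minima [5]. The assertion now follows from Lemma 3. On the exceptional null sets we put $x_\ell\equiv1$. ∎

The remaining two lemmas supply the structures for the examples. In the first, partial views of one object protect its unseen parts, but partial views of two different objects can disclose what they have in common.

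Fix positive integers $E$ and $Q$. Let $K_0$ be a one-point set, and put

$$K_e=K_{e-1}\times\{1,\dots,Q\}^{K_{e-1}},\qquad e=1,\dots,E.$$

An element $\omega=(v_1,\dots,v_E)$ of $K_E$ is called a *key*. Its coordinate $v_e$ is a function on $K_{e-1}$.

For $J\subset\{1,\dots,E\}$ define $C_J^0(\omega)=K_0$ and $C_J^e(\omega)=C_J^{e-1}(\omega)\times V_e$, where

$$V_e=\begin{cases}\{v_e\},&e\in J,\\ \{v:\ v=v_e\text{ outside }C_J^{e-1}(\omega)\},&e\notin J.\end{cases}$$

By induction on $e$, the sets $C_J^e(\omega)$ form a partition of $K_e$, and this partition becomes finer when $J$ is enlarged. We call $C_J(\omega)=C_J^E(\omega)$ the *$J$-cell* of $\omega$.

**Lemma 5.** (i) *If $\omega$ is uniformly distributed and $T\not\subset J$, then $P(\omega\in c\mid C_J(\omega))\le1/Q$ for every $T$-cell $c$.*

(ii) *There is a function $\Psi$ with the following property. Let $\omega\ne\omega'$ have the same $T$-cell, and let the first coordinate at which they differ belong to $J\cap J'$. Then*

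$$C_T(\omega)=\Psi\big(T,J,C_J(\omega),J',C_{J'}(\omega')\big).$$

Proof. (i) Take $e\in T\setminus J$. The cell $c$ prescribes $v_e$. Given $C_J(\omega)$, which is a product set, $v_e$ is uniform on a set of at least $Q$ functions.

(ii) Let $e$ be the first coordinate with $v_e\ne v_e'$. It can be read from the data, as the least element of $J\cap J'$ at which the two cells prescribe different functions. Both $v_e$ and $v_e'$ are then known.

Since the $T$-cells agree, $e\notin T$, and $v_e=v_e'$ outside $C_T^{e-1}(\omega)$. Any point at which these two functions differ therefore lies in $C_T^{e-1}(\omega)$ and identifies this set. Together with $v_e$, it determines $C_T^e(\omega)$.

Let $l>e$ and suppose $C_T^{l-1}(\omega)$ has been found. The sets $C_J^{l-1}(\omega)$ and $C_{J'}^{l-1}(\omega')$ are disjoint, because they prescribe different $e$-th coordinates. The data give $v_l$ outside the first set and $v_l'$ outside the second. So at every point of $K_{l-1}$, at least one of the two values is known.

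To obtain $C_T^l(\omega)$ we need $v_l$ everywhere if $l\in T$, and outside $C_T^{l-1}(\omega)$ otherwise. At all these points $v_l=v_l'$, so the needed values are known. Induction on $l$ finishes the proof. ∎

For the second structure, take disjoint sets $P_1,P_2,\dots$ with $|P_k|=2^{2^k}$. We define *flats* recursively. Each $P_k$ is a flat. Each flat with $s^2\ge4$ points is identified, once and for all, with the affine plane over the field of $s$ elements, and its lines are declared to be flats. Every point of such a plane lies on $s+1\ge3$ lines, one in each direction.

**Lemma 6.** *Let $L,L'$ be flats containing a point $\omega$, with $|L|\ge|L'|\ge4$. For each line $y'$ of $L'$ through $\omega$, all but at most one of the lines $y$ of $L$ through $\omega$ satisfy $y\cap y'=\{\omega\}$.*

Proof. Every flat is reached from some $P_k$ by passing repeatedly to a line. Distinct lines of a plane share at most one point. Hence two flats are either nested or share at most one point. Since $|y|\ge|y'|$, an exceptional $y$ must contain $y'$. As $|y'|\ge2$, at most one line of $L$ does so. ∎

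## MAIN THEOREMS

**Theorem 2.** *In every decision problem as defined above (countable $A$, loss in $[0,1]$, observation laws independent of the decision),*

$$r_1(n)\le4r_0(m)+\frac2m\qquad\text{whenever }n\ge(2m)^{3m+3}.\tag{6}$$

*Consequently the following are equivalent:*

(a) $\inf_mr_0(m)=0$;

(b) *for some procedure, $S_n^+/n\to0$ a.s. uniformly over fixed sequences;*

(c) *for some procedure, $S_n^+/n\to0$ a.s. uniformly over reacting strategies.*

*If $r_0(n)=O(n^{-\gamma})$ with $0<\gamma\le1$, then $r_1(n)=O((\log\log n/\log n)^\gamma)$. In that case one procedure satisfies $c_nS_n^+/n\to0$ a.s. uniformly over reacting strategies, for every positive sequence $c_n=o((\log n/\log\log n)^\gamma)$.*

Proof. Let $\varepsilon>r_0(m)$, $M=(2m)^m$ and $b=\lfloor n/M\rfloor$, so that $b\ge8m^3M^2$. Take the plan $x$ of Lemma 4 for the first $Mb$ steps.

Before play, the statistician privately draws $m$ times for each block $\ell$, all independently. Each is obtained by choosing $j$ uniformly from $\{1,\dots,m\}$ and then a uniform element of $I_j^-$, where $I_j$ is the interval of level $j$ containing the block.

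At the beginning of block $\ell$ he reads the stored observations from these $m$ times and calls them $z_\ell$. Observations for times $t\le0$ he simulates himself. Throughout the block he draws his decisions independently from $p[x_\ell(z_1,\dots,z_\ell)]$. He makes no other use of the observations.

Fix a reacting strategy. Compare this process with a modified one, in which each reading of a stored $y_t$ is replaced by a fresh draw from $\nu_{a_t}$.

In the modified process, the times drawn for block $\ell$ have no effect before that block. So $z_\ell$ has conditional law $\nu_{\lambda_\ell}^m$. The decisions seen by Nature are functions of the samples and of independent randomization, which she could perform herself. Her strategy is therefore a strategy in the auxiliary game. Since $a_t$ is chosen without knowledge of the draw $d_t$, Lemma 1(iii) gives

$$\mathsf Ew(a_t,d_t)\le\mathsf E\,x_\ell(z_1,\dots,z_\ell)(a_t)+\varepsilon$$

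for $t$ in block $\ell$. By Lemma 4, the expected excess per step in the modified process is at most $4\varepsilon+1/m$.

Now condition on the $Mm$ drawn times, and suppose they are distinct. Each observation is then read at most once. Until it is read it influences neither the decisions nor a reacting Nature. It may thus be generated at the moment of reading, and the parameters and decisions have the same law in both processes.

Each drawn time takes any given value with probability at most $1/b$. So the times fail to be distinct with probability at most $(Mm)^2/(2b)$. The excess per step lies in $[-1,1]$, so its two expectations differ by at most $(Mm)^2/b\le1/(8m)$. The last $n-Mb<M$ steps add at most $M/n\le1/(8m)$. Letting $\varepsilon\downarrow r_0(m)$ proves (6).

The implication (c)⇒(b) is trivial, and (b)⇒(a) holds because $S_n/n\le1$. The implication (a)⇒(c) follows from (6) and Theorem 1. For the rates, take $m=\lfloor\log n/(4\log\log n)\rfloor$ in (6) for large $n$, and apply Theorem 1 again. ∎

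The next theorem shows that the logarithmic rate is a property of the problem and not of the proof.

**Theorem 3.** *For every $0<\gamma\le1/2$ there is a decision problem with countable $A,D,Y$ and bounded unbiased loss estimates such that, for all $n\ge2$,*

$$r_0(n)\le C\Big(n^{-\gamma}+\sqrt{\frac{\log n}{n}}\Big),\qquad r_1(n)\ge\frac13(\log_2n)^{-\gamma}.$$

Proof. *Construction.* The problem is a disjoint union of finite components, indexed by $k\ge2$. For component $k$ put $N=k^2$ and $\theta_k=(\log_2k)^{-\gamma}$. Choose integers $B$ and $Q$ with

$$N(1-2^{-k})^B\le\frac1{100},\qquad \frac{k(3/2)^{kN}}{Q}\le\frac1{100}.\tag{7}$$

Use the keys of Lemma 5 with $E=NB$. Divide $\{1,\dots,E\}$ into sets $T_1,\dots,T_N$ of size $B$.

A decision is a *ticket* $d=(j,c)$, where $1\le j\le N$ is its index and $c$ is a $T_j$-cell. The $N$ tickets *of a key* $\omega$ are $(j,C_{T_j}(\omega))$. A parameter is a pair $a=(\omega,Z)$, where $\omega$ is a key and $Z$ is a set of at most $k$ cancelled indices. Put

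$$u(a,d)=\mathbf 1\{\omega\in c,\ j\notin Z\},\qquad w(a,d)=1-\theta_ku(a,d).$$

When $a$ and $d$ lie in different components, put $u=0$ and $w=1$. We call the event $u=1$ a *hit*.

The observation shows $k$ and the following four items, generated independently.

1. A uniformly random subset $J$ of $\{1,\dots,E\}$, together with $C_J(\omega)$.
2. With probability $1/2$, a uniformly chosen ticket of $\omega$.
3. With probability $1/(10k)$, the key $\omega$.
4. Independent signs $\xi(d)\in\{-1,1\}$ with means $u(a,d)/2$, one for each ticket of the component.

Set $\xi(d)=0$ for tickets of other components. Then $2\xi(d)$ is an unbiased estimate of $u(a,d)$, which gives bounded unbiased loss estimates.

*Fixed sequences.* Fix the horizon $n$ and a component $k$. We first construct a procedure $\Pi_k$ that competes with the tickets of this component.

An *instruction issued at step $l$* names a ticket to be used from step $l+1$ on. It names one of the following:

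- the ticket shown at step $l$;
- the $j$-th ticket of the key shown at step $l$;
- the ticket of index $j$ computed by $\Psi$ from the first items of steps $l'$ and $l$, where $l'<l$.

There are at most $U=3n^2N$ instructions. An expert is a list of $s\ge0$ instructions issued at distinct steps, and it always obeys the latest one. It uses a fixed ticket of component $k$ before its first instruction, and whenever an instruction does not define a ticket of this component. Give this expert the weight $\frac12(2U)^{-s}$. Let $\Pi_k$ be the procedure of Lemma 2, with $h=2\xi$ and $\Lambda=10\log(2U)$.

Fix a parameter sequence and a ticket $d^*$ of component $k$. Call a step *good* if $d^*$ hits at it. Divide the sequence of good steps into maximal *runs* with the same key.

Let $\tau$ be the first good step at which one of two events occurs, with $\tau=\infty$ if there is none:

- the key is shown;
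- a new run begins, and the first coordinate at which its key differs from that of the preceding good step belongs to the sets $J$ of both steps.

In either case an instruction issued at $\tau$ names $d^*$. In the second case this is Lemma 5(ii), since $d^*$ is a ticket of both keys.

Define the random expert $e^*$ as follows. Before $\tau$, it adopts the first ticket shown in each run. After $\tau$, it uses $d^*$. Its decisions are determined by past observations.

At each boundary between runs, the second event has probability $1/4$. The first, third, fifth, … boundaries involve disjoint pairs of steps, so these trials are independent. Hence the expected number of runs begun by time $\tau$ is at most 8. The expected number of instructions of $e^*$ is thus at most 9, and $\mathsf E\log(1/\pi_{e^*})\le\Lambda$.

The expert $e^*$ can miss a good step $t\le\tau$ in two ways.

- No ticket has yet been shown in the current run. Each run that is reached contributes on average at most two such steps, so their expected number is at most 16.
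- The index of the adopted ticket is cancelled at step $t$. That index is uniform, and is independent of $\tau$ and of the times at which tickets are shown. So this has probability at most $k/N=1/k$. By item 3, the expected number of good steps up to $\tau$ is at most $10k$. The expected number of these misses is therefore at most 10.

By Lemma 2, the expected number of hits of $\Pi_k$ falls short of that of $d^*$ by at most $C\sqrt{n\log(nk)}$. The shortfall is also at most $n$. Since

$$\min\big(n,\sqrt{n\log k}\big)\le n^{1-\gamma}(\log k)^\gamma,$$

multiplication by $\theta_k$ shows that the expected total loss of $\Pi_k$ exceeds that of $d^*$ by at most $C(n^{1-\gamma}+\sqrt{n\log n})$, uniformly in $k$.

To combine the components, use $n$ experts of equal weight. Expert $l$ makes a fixed decision up to step $l$ and afterwards follows $\Pi_k$, where $k$ is the component shown at step $l$. Apply Lemma 2 with the unbiased estimate of $1-w$. If the component of $d^*$ first occurs at step $l$, then expert $l$ loses at most 1 more than the procedure of that component. If it never occurs, $d^*$ has loss 1 at every step. The additional cost is at most $1+3\sqrt{n\log n}$, which proves the bound on $r_0$.

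*A reacting Nature.* Take $k=n$. Nature chooses a uniform key $\omega$ of this component and keeps it. At each step she cancels the indices of all tickets of the component that the statistician has used so far. Since $N>n$, some index is never used, and the corresponding ticket of $\omega$ hits at all $n$ steps.

The statistician can hit at most once with each index. The expected number of indices shown in item 2 is at most $n/2$. Let $H$ be the event that he ever uses a ticket of $\omega$ whose index is not shown in item 2 at any of the $n$ steps.

The key is shown at some step with probability at most $1/10$. By (7), the $n$ random sets $J$ together cover some $T_j$ with probability at most $1/100$. Let $H'$ be the part of $H$ on which neither happens.

Suppose for the moment that all signs in item 4 are fair. Condition on the sets $J$, on the steps at which items 2 and 3 appear, and on the indices shown. All these are independent of $\omega$. Let $W$ be the union of the sets $J$ and of those $T_j$ whose indices are shown.

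If the key is never shown, the decisions depend on $\omega$ only through $C_W(\omega)$. If no $T_j$ is covered by the sets $J$, then $T_j\not\subset W$ for every index not shown. Lemma 5(i) therefore gives $P(H')\le n/Q$ under fair signs.

In the actual process at most $N$ signs are biased at each step. Its law thus has density at most $(3/2)^{nN}$ with respect to the law with fair signs. By (7), $P(H')\le1/100$, and so $P(H)\le0.12$.

The expected number of hits is at most $n/2+0.12n<2n/3$. Hence $\mathsf ES_n\ge n\theta_n/3$ for every procedure. ∎

Note. For $\gamma<1/2$, Theorems 2 and 3 determine the worst possible order of $r_1(n)$, among problems with $r_0(n)=O(n^{-\gamma})$, up to the factor $(\log\log n)^\gamma$.

The proof of Theorem 2 needs an observation to remain hidden from Nature only until the statistician reads it. Without this secrecy the theorem is false.

**Theorem 4.** *There is a decision problem with countable $A,D,Y$, zero-one loss and bounded unbiased loss estimates such that, for all $n\ge2$,*

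$$r_0(n)\le C\sqrt{\frac{\log n}{n}},\qquad r_2(n)\ge1-n^{-2}.$$

*Some procedure satisfies $S_n^+/n\to0$ a.s. uniformly over reacting strategies. Yet there is one observing strategy against which every procedure has $\limsup S_n/n=1$ a.s.*

Proof. Let $D=\bigcup_kP_k$. A parameter is a pair $(\omega,L)$, where $L$ is a flat with $s^2\ge4$ points and $\omega\in L$. The loss is $\mathbf 1\{d\ne\omega\}$. The observation $y$ is a uniformly chosen line of $L$ through $\omega$, and it determines $L$.

A point of $L$ other than $\omega$ lies on $y$ with probability $1/(s+1)$. Therefore

$$h(d,y)=\frac{(s+1)\mathbf 1_y(d)-\mathbf 1_L(d)}{s}\in\Big[-\frac12,1\Big]\tag{8}$$

is an unbiased estimate of $\mathbf 1\{d=\omega\}$.

For each pair $l<l'\le n$, take an expert who uses a fixed decision $d_0$ up to step $l'$. Afterwards he uses the point $y_l\cap y_{l'}$ if this intersection is a single point, and $d_0$ otherwise. Add the expert who always uses $d_0$, and give all experts the weight $n^{-2}$.

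Fix a parameter sequence and a decision $d^*$. Group the steps at which $\omega=d^*$ into consecutive disjoint pairs. By Lemma 6, the two lines of a pair meet exactly in $d^*$ with probability at least $2/3$, independently for different pairs.

Let $e^*$ be the expert of the first successful pair, or the constant expert if there is none. Its decisions are determined by past observations, and on average it misses at most three of the steps with $\omega=d^*$. Lemma 2 gives $\mathsf ES_n\le3+3\sqrt{2n\log n}$. The statement about reacting strategies follows from Theorem 2.

An observing Nature chooses $\omega$ uniformly in $L_1=P_{2n}$ and plays

$$a_t=(\omega,L_t),\qquad L_{t+1}=y_t.$$

A line has the same probability of being observed from each of its points. By induction, $\omega$ is therefore uniform on $L_t$ given everything the statistician knows before step $t$. For $t\le n$ we have $|L_t|\ge2^{2^{n+1}}\ge n^3$. So with probability at least $1-n^{-2}$ all $n$ decisions are wrong, while $\varrho(\bar a_n)=0$. This proves the bound on $r_2$.

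Finally, let Nature repeat this play independently in phases of lengths $2^{j^2}$, $j=1,2,\dots$. By the Borel–Cantelli lemma, almost surely all decisions are wrong from some phase on. At the end of a phase, the point $\omega$ of that phase has been correct at all but a vanishing fraction of the steps. Hence $S_n/n\to1$ along the ends of the phases. ∎

The same construction shows that Theorem 2 does not extend to observations that depend on the decision. In a *noiseless bandit problem* the statistician observes exactly the number $w(a_t,d_t)$. The quantities $r_0$ and $r_1$ are defined as before. They are the usual minimax regrets per step against oblivious and adaptive adversaries.

**Theorem 5.** *There is a noiseless bandit problem with countably many arms and countably many loss functions, all with values in $[0,1]$, such that for all $n\ge2$,*

$$r_0(n)\le C\sqrt{\frac{\log n}{n}},\qquad r_1(n)\ge\frac12(1-n^{-2}).$$

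Proof. Keep the parameters of Theorem 4. Number the directions of each plane from $0$ to $s$. For $a=(\omega,L)$ and a positive integer $q$, let $y(a,q)$ be the line of $L$ through $\omega$ with direction $q\bmod(s+1)$. Let $\kappa$ be an injection of the countable set of flats into $(0,1)$.

An arm is a triple $(d,q,i)$, with $d\in\bigcup_kP_k$ and positive integers $q,i$. Its loss is

$$w\big(a,(d,q,i)\big)=\frac12\Big(\mathbf 1\{d\ne\omega\}+\frac{\kappa(y(a,q))}{i}\Big).$$

Observing this loss is equivalent to observing the line $y(a,q)$ and whether $d=\omega$.

Against a fixed sequence, take $i=n$ and draw $q$ uniformly from $\{1,\dots,6n\}$, independently at each step. The terms containing $\kappa$ cost at most $1/2$ in total. The law of the observed line does not depend on $d$, and each direction has probability within $1/(6n)$ of $1/(s+1)$.

The estimate (8) thus has bias at most $1/(4n)$. By Lemma 6, two steps with the same $\omega$ disclose it with probability at least $1/2$. Choosing $d$ as in Theorem 4 therefore gives $\mathsf ES_n\le C\sqrt{n\log n}$.

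A reacting Nature sees $q$ and so knows the observed line. She can use the strategy $L_1=P_{2n}$, $L_{t+1}=y_t$, with $\omega$ uniform.

Consider the modified play in which the statistician receives the lines but is always told that $d\ne\omega$. Whatever directions he chooses, $\omega$ is uniform on $L_t$ given his information before step $t$. So he ever names $\omega$ with probability at most $n^{-2}$. The actual play coincides with the modified one until he first names $\omega$.

With probability at least $1-n^{-2}$ his total loss is therefore at least $n/2$. The arms $(\omega,1,i)$, with $i\to\infty$, show that $\varrho(\bar a_n)=0$. ∎

Two questions are not settled here: whether the factor $(\log\log n)^\gamma$ in Theorem 2 can be removed, and exactly which problems satisfy $r_2(n)\to0$.
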